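# Absolute abundance can be estimated from presence-only data when individuals interact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Presence-only data list the locations of those individuals of a species that happen to have been reported. Under the Poisson point process model now standard in ecology, such data determine only the product of abundance and reporting probability. We show that this confounding disappears when individuals interact over a finite distance. We consider a nonparametric class of Markov point processes with interactions of any order, including the Strauss, hard-core, area-interaction, triplet and saturation models. In this class the distribution of the records determines the reporting probability, the habitat effect and the interaction, under a condition on reporting in a single neighborhood. We construct two estimators that compare presences with pseudo-absences and converge at the parametric rate from a single map. One allows the same covariates to drive abundance and observer bias. The other estimates population size without a parametric model for the interaction. Neither needs a mixing or low-density assumption. Finally, for sparse repulsive populations with $n$ expected records and reporting probability $p$, we show that the minimax mean squared error for abundance has order $\min\{1,1/(np)\}$.

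## 1. Background

Atlases, herbaria and citizen science databases record where a species was seen, but not where it was sought. Warton and Shepherd (2010) modeled these presence-only data as a Poisson point process, and showed that the pseudo-absences used by ecologists are quadrature points for its likelihood. They stressed that the fitted intensity describes *records*. Ecologists usually want the intensity of *individuals*, which we call abundance. The two differ by a reporting probability, and spatial variation in that probability is known as observer bias.

Under the Poisson model, only the product of abundance and reporting probability enters the likelihood. If both are log-linear, their intercepts are confounded, as are the coefficients of any shared covariate [Fithian and Hastie (2013)]. Ward et al. (2009) met the same obstacle in the form of an unknown prevalence. Three remedies are common:

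- Assume that habitat and observers respond to different covariates, and settle for relative abundance [Warton, Renner and Ramp (2013)].
- Add data from a planned survey [Dorazio (2014); Fithian et al. (2015)].
- Rely on the curvature of an assumed link function, which separates the two factors only weakly [Mottier et al. (2026)].

Warton and Shepherd distinguished interactions between organisms from interactions between records, and argued that records are nearly independent when reporting is rare. They closed by raising two issues: the link with logistic regression may fail when points interact, and observer bias remained to be addressed. We show that the first issue contains a solution to the second. An unrecorded individual still affects its neighbors, and so it carries dependence between records that are too far apart to interact directly. That dependence measures how many individuals were missed.

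This paper makes three contributions. First, we prove that abundance and observer bias are identifiable for a broad class of interacting populations (Sections 2 and 3). Second, we estimate them at the parametric rate from one point pattern, with or without a parametric model for the interaction (Section 3). Third, we find the exact order at which information is lost as reporting becomes rare (Section 4). Limitations are discussed in Section 5.

## 2. Markov point process models for presence-only data

Let $\mathcal A\subset\mathbb R^2$ be a bounded open study region, and let $B(u,r)$ denote a closed disc. The letters $\eta,\xi,\omega$ denote finite point configurations. We write $\#\eta$ for the number of points, $f^\eta=\prod_{w\in\eta}f(w)$, and

$$
\int_D g(\eta)\,d\eta=\sum_{k\ge0}\frac1{k!}\int_{D^k}g(\{u_1,\dots,u_k\})\,du_1\cdots du_k .
$$

"Almost every configuration" refers to this measure, for which $\emptyset$ is an atom. We often use the splitting formula

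$$
\int_D\sum_{\omega\subset\eta}g(\omega,\eta\setminus\omega)\,d\eta=\int_D\int_Dg(\omega,\xi)\,d\omega\,d\xi. \tag{2.1}
$$

An *interaction* of range $R$ is a measurable function $\Phi\ge0$ on configurations. It is invariant under translations and rotations, equals one on $\emptyset$ and on single points, and satisfies

$$
\Phi(\eta\cup u)=\kappa(u,\eta)\Phi(\eta),\qquad 0\le\kappa\le K .
$$

Here $\kappa(u,\eta)=\Phi(\eta_u\cup u)/\Phi(\eta_u)$, with $\eta_u=\eta\cap B(u,R)$ and $0/0=0$. We call $\eta$ *admissible* if $\Phi(\eta)>0$. The Poisson model is $\Phi\equiv1$.

We make two assumptions about the population $S$ and the records $Y$.

1. Let $\xi$ be the admissible configuration of individuals outside $\mathcal A$ but within distance $R$ of it. Given $\xi$, the density of $S\cap\mathcal A$ is proportional to $z^\eta\,\Phi(\eta\cup\xi)$.
2. An individual at $u\in\mathcal A$ is recorded with probability $p(u)$, independently of the others.

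The habitat effect $z$ and the reporting probability $p$ are measurable, bounded, and bounded away from zero. The distribution of $\xi$ is arbitrary. The model therefore covers the restriction to $\mathcal A$ of every corresponding Gibbs process on the plane, whether or not there is a phase transition.

For $W\subset\mathcal A$, assumption 1 and (2.1) give the formula of Georgii (1976) and Nguyen and Zessin (1979),

$$
E\sum_{u\in S\cap W}g(u,S\setminus u)=\int_Wz(u)\,E\{\kappa(u,S)g(u,S)\}\,du, \tag{2.2}
$$

and, for every $b>0$, the bounds

$$
P(S\cap W=\emptyset)\ge e^{-K\int_Wz},\qquad E\,b^{\#(S\cap W)}\le e^{bK\int_Wz}. \tag{2.3}
$$

These also hold conditionally on the population and records outside $W$.

Thinning can be undone in expectation. For any bounded real function $q$, define

$$
(\Gamma_qg)(\eta)=\sum_{\omega\subset\eta}g(\omega)\,q^\omega(1-q)^{\eta\setminus\omega}.
$$

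Then $\Gamma_q\Gamma_{q'}=\Gamma_{qq'}$, and $E\{g(Y)\mid S\}=(\Gamma_pg)(S\cap\mathcal A)$. Hence $(\Gamma_{1/p}g)(Y)$ is unbiased for $g(S\cap\mathcal A)$. If $g$ depends only on the points in some set, so does $\Gamma_qg$. For constant $p$, a special case is

$$
E\{(1-1/p)^{\#(Y\cap W)}\mid S\}=I(S\cap W=\emptyset), \tag{2.4}
$$

so a signed weight turns a pseudo-absence into an unbiased indicator of true absence.

Combining this classical inversion with (2.2) gives

$$
E\sum_{u\in Y\cap\mathcal C}\frac{(\Gamma_{1/p}g_u)(Y\setminus u)}{p(u)}
=E\int_{\mathcal C}z(u)\,\Gamma_{1/p}\{\kappa(u,\cdot)g_u\}(Y)\,du. \tag{2.5}
$$

This holds when $B(u,R)\subset\mathcal A$ for all $u\in\mathcal C$, and $|g_u(\eta)|\le C^{1+\#\eta}$. The left side is a sum over presences, and the right side can be evaluated at pseudo-absences. Equation (2.5) extends the estimating equations of Takacs (1986) and Fiksel (1988) to incomplete records.

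We need a condition saying that the most distant neighbors act in a definite direction. Put

$$
\delta(t,\eta)=\kappa(0,\eta\cup t)-\kappa(0,\eta),\qquad f(t)=\delta(t,\emptyset),
$$

and fix a unit vector $e$. We call $\Phi$ *regular* if there are a disc $E=B(Re,r_0)$, a constant $C$, and a measurable family $\mathcal H$ of configurations in $B(0,R)\setminus E$, such that:

- **(R1)** For $t\in E$ and $\xi\in\mathcal H$, the values $\delta(t,\xi)$ are all nonnegative or all nonpositive. Also $|\delta(t,\xi\cup\eta)|\le C|\delta(t,\xi)|$ whenever $\eta\subset E$ and $\xi\cup\eta\cup t$ is admissible.
- **(R2)** The function $t\mapsto\int_{\mathcal H}|\delta(t,\xi)|\,d\xi$ does not vanish almost everywhere on any neighborhood of $Re$.
- **(R3)** Either $\Phi>0$ or $\mathcal H=\{\emptyset\}$.

The following standard models are regular.

*Pairwise interactions.* Here $\kappa(0,\eta)=\phi^\eta$ and $\delta(t,\eta)=\{\phi(t)-1\}\kappa(0,\eta)$. We can take $\mathcal H=\{\emptyset\}$ if $\phi-1$ has a strict sign just inside its range. This includes the Strauss and hard-core models.

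*Area interaction* [Baddeley and van Lieshout (1995)]. Here $\kappa(0,\eta)=\exp\{\gamma|B(0,r)\cap\bigcup_{w\in\eta}B(w,r)|\}$ with $\gamma\ne0$ and $R=2r$. Again $\mathcal H=\{\emptyset\}$ works, since $|\delta(t,\eta)|\le K|f(t)|$.

*Triplet interaction* [Geyer (1999)]. Each triple of diameter at most $R$ contributes a factor $e^{-\gamma}<1$. Let $\mathcal H$ consist of single points near $Re/2$. Then $\delta(t,\xi)=(e^{-\gamma}-1)I(|t|\le R)$ on $E$.

*Saturation* [Geyer (1999)]. A point with $j$ neighbors within distance $r$ contributes $e^{\gamma\min(j,s)}$, where $s$ is a positive integer, $\gamma\ne0$ and $R=2r$. Take $e=(1,0)$. Let each $\xi\in\mathcal H$ consist of one point $m\in B(0,r)$ near $(r,0)$, and $s-1$ points near $(r,r/2)$. For $\eta\subset E$, the value $\kappa(0,\xi\cup\eta)$ is $e^{\gamma}$ if $\eta$ meets $B(m,r)$, and $e^{2\gamma}$ otherwise. This gives (R1) and (R2).

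## 3. Separation of abundance from observer bias

Let $R_0$ bound the ranges of the interactions under consideration, and put $\mathcal A_j=\{u:B(u,jR_0)\subset\mathcal A\}$. When a single range $R$ is specified, we take $R_0=R$.

**Theorem 3.1.** *Consider two models $(z,p,\Phi)$ and $(z',p',\Phi')$, each with a regular or Poisson interaction. Suppose that $\mathcal A_4$ is connected and $\mathcal A_6$ is nonempty. Suppose also that, for at least one $u_0\in\mathcal A_4$, the function $p-p'$ does not take both signs on $B(u_0,R_0)$.*

*If the records have the same distribution under the two models, then either both interactions are Poisson, or*

$$
\Phi=\Phi'\ \text{almost everywhere},\qquad p=p'\ \text{and}\ z=z'\ \text{almost everywhere on }\mathcal A_6 .
$$

*In the second case the two populations have the same distribution on $\mathcal A_6$.*

All proofs are in the Appendix.

The two interactions may have different ranges and belong to different families. The sign condition holds automatically if reporting depends on raster covariates and some interior pixel contains a disc of radius $R_0$. Away from that one disc, observer bias is unrestricted.

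The closest published result is an example of Baddeley, van Lieshout and Møller (1996), in which a Markov process loses the Markov property when thinned. Theorem 3.1 implies that every regular process leaves the regular class when thinned at a constant rate below one. Baddeley, Møller and Waagepetersen (2000) used thinned Markov processes as models for inhomogeneous patterns. Lavancier and Møller (2016) fitted thinned determinantal and Matérn processes through second-order summaries. On finite graphs, unknown noise can destroy identifiability [Bresler, Mossel and Sly (2013)]. Our proof examines two interaction discs that barely overlap, in the spirit of Titchmarsh's convolution theorem.

The proof is quantitative, and it yields an estimator. Consider the model that is completely confounded in the Poisson case:

$$
z(u)=e^{\beta^Tx(u)},\qquad p(u)=e^{\alpha^Tx(u)},\qquad \Phi_\gamma=\Phi_*\,e^{\gamma^T\tau}. \tag{3.1}
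$$

The same bounded covariate vector $x$ appears in $z$ and $p$, and it may include an intercept. The parameter $\theta=(\alpha,\beta,\gamma)$ lies in a compact box $\Theta$ with nonempty interior, on which $p\le1$. The statistic $\tau$ vanishes on $\emptyset$ and on single points, and $|\tau(\eta)|\le C^{\#\eta}$.

**Theorem 3.2.** *In model (3.1), assume the following.*

*(i) The $\Phi_\gamma$ are regular with common $R,K,E,C,\mathcal H$. The components of $\tau(\eta\cup0)-\tau(\eta)$ are linearly independent, modulo null sets, on $\{\eta\subset B(0,R):\Phi_*(\eta\cup0)>0\}$.*

*(ii) There is $\nu>0$ such that, for every unit vector $b$, the following set has area at least $\nu|\mathcal A|$: the set of $u\in\mathcal A_4$ for which either $b^Tx\ge\nu$ throughout $B(u,R)$ or $b^Tx\le-\nu$ throughout $B(u,R)$.*

*Then the estimator $\hat\theta$ defined in (A.9) satisfies*

$$
E\|\hat\theta-\theta\|^2\le C'/|\mathcal A|
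$$

*for every $\theta\in\Theta$ and every boundary distribution. The constant $C'$ depends only on $\Theta$, the family $\Phi_\gamma$, $\nu$ and $\sup|x|$.*

Condition (ii) is a full-rank condition for covariates that vary slowly at the scale of the interaction. The expected number $n$ of records has order $|\mathcal A|$, so the error has order $n^{-1/2}$.

The estimator is built from (2.5). Its antisymmetric min–max form is borrowed from Baraud, Birgé and Sart (2017). Conditional centering replaces mixing, as in Jensen and Künsch (1994). Goel, Kane and Klivans (2019) also corrected a local estimating equation for missing data, in Ising models where one sees which entries are missing.

An ecologist may be unwilling to specify $\Phi$, and our next result does not require it. Suppose that $z$ and $p$ are constant on $\mathcal A$. The region need not be connected, so it can be the union of all patches with a given habitat and level of access. Suppose that $p\ge p_0$ for a known $p_0>0$, and put $\mathcal I=[1-1/p_0,0]$.

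For a location $u$, let $N_1$ count the records other than $u$ within distance $R$. Let $N_2$ count those at distances in $(R,3R]$. For $s,t\in\mathcal I$ and $\mu\in[0,1]$, define

$$
m_0(u)=s^{N_1}t^{N_2},\qquad
m_1(u)=s^{N_1}\sum_{y\in Y:\,R<|y-u|\le2R}e^{\mu|y-u|}\,t^{N_2-1}.
$$

Form the presence and pseudo-absence averages

$$
P_j=\frac1{|\mathcal A_4|}\sum_{u\in Y\cap\mathcal A_4}m_j(u),\qquad
Q_j=\frac1{|\mathcal A_4|}\int_{\mathcal A_4}m_j(u)\,du,
$$

and let

$$
\hat D(s)=\max_{t,\mu}|P_1Q_0-P_0Q_1|.
$$

Let $\tilde s$ be the largest $s\in\mathcal I$ with $\hat D(s)\le|\mathcal A|^{-1/3}$, or zero if there is none. Let $\hat s$ minimize $\hat D$ on $\mathcal I\cap[\tilde s-|\mathcal A|^{-1/4},\tilde s]$. Finally, put $\hat p=1/(1-\hat s)$.

**Theorem 3.3.** *Let $\Phi$ be an unknown interaction of range at most $R$ that satisfies one of the following.*

*(a) It is attractive, meaning that $\delta\ge0$, and $f>0$ on a subset of $\{|t|>R/2\}$ with positive area.*

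*(b) It has a jump at $R$. That is, on some ring $R-r_0<|t|<R$, the function $|f|$ is bounded away from zero, and $\delta(t,\eta)$ has a single weak sign over all admissible $\eta\cup t$.*

*If $|\mathcal A|\to\infty$ with $|\mathcal A_4|/|\mathcal A|$ bounded away from zero, then*

$$
\hat p-p=O_p(|\mathcal A|^{-1/2}),\qquad
\frac{\#Y}{\hat p}-\#(S\cap\mathcal A)=O_p(|\mathcal A|^{1/2}).
$$

Thus population size is estimated with the same order of error as if $p$ were known. Case (a) includes the attractive area-interaction model, the type fitted by Warton and Shepherd. For that model the range need only be known within a factor of two. Case (b) includes the Strauss and hard-core models, multiplied by any interaction of shorter range.

The method uses the fact that $\kappa(u,S)=1$ when $B(u,R)$ is empty. For fully observed patterns, this fact makes the $J$-function of van Lieshout and Baddeley (1996) constant beyond $R$, and Coeurjolly and Morsli (2013) used it to estimate $z$. Here it is used through (2.4) to find $p$.

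## 4. Modeling a repulsive population

As an illustration, take a Strauss population with constant $z$ and $p$. Then $\kappa(u,\eta)=\gamma^{\#(\eta\cap B(u,R))}$ with $0<\gamma<1$. Averaging over reporting and applying (2.2) gives

$$
E\sum_{u\in Y\cap\mathcal A_1}s^{N_1(u)}
=pz\,E\int_{\mathcal A_1}\Big\{\gamma s-(1-\gamma)\frac{1-p}{p}\Big\}^{N_1(u)}du. \tag{4.1}
$$

When $p=1$, this says that the odds of a presence against a pseudo-absence are proportional to $\gamma^{N_1}$. That is the logistic regression of Baddeley et al. (2014). When $p<1$, an exact relation survives, but the argument of the generating function is shifted. The shift is the strength of the interaction times the odds of going unreported. It vanishes in the Poisson case $\gamma=1$.

This information comes from records that lie close together, so it fades as reporting becomes rare. The next theorem gives the exact order.

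**Theorem 4.1.** *Fix a known regular pairwise interaction with $0\le\phi\le1$, and a sufficiently small $z_0>0$. Let $S$ be the stationary process with habitat effect $z$, and let $\rho(z)$ be its abundance. For $0<\varepsilon\le1$ and squares $\mathcal A$ of side at least $10R$,*

$$
\inf_{\hat\rho}\ \sup_{z\in[z_0/2,z_0],\ p\in[\varepsilon/2,\varepsilon]}E\{\hat\rho-\rho(z)\}^2\ \asymp\ \min\Big\{1,\frac1{\varepsilon^2|\mathcal A|}\Big\}.
$$

*The infimum is over all estimators based on $Y$. The implied constants depend only on $\phi$ and $z_0$.*

Since $n\asymp p|\mathcal A|$, the effective sample size for absolute abundance is $np$. Consistent estimation is possible exactly when $np\to\infty$, even if $p\to0$. The upper bound is attained using the increase in Ripley's $K$-function between $R$ and $2R$.

## 5. Discussion

Whether presence-only data determine abundance depends on how individuals are arranged. The Poisson, Cox and determinantal families are closed under thinning, so an incompletely recorded population looks like a smaller population of the same kind. Regular Markov populations do not have this property. Theorems 3.2 and 3.3 turn that difference into estimates of abundance and observer bias.

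Pseudo-absences keep the role that Warton and Shepherd gave them. In both estimators, the integrals of functions of $Y$ can be replaced by weighted sums over an independent Poisson sample of pseudo-absences with any fixed intensity. The proofs use only conditional means and local moment bounds, and both are preserved.

There are practical limits. Reporting must be independent between individuals, and locations must be accurate at the scale of the interaction. Unmodeled habitat variation could be mistaken for the effect of missing individuals. The weights in (2.4) are very variable when $p$ is small, so the constants in Theorems 3.2 and 3.3 may be large. We have not studied finite-sample performance. Theorem 4.1 suggests that the method suits intensive but incomplete records, such as partial tree or nest maps, much better than a sparse atlas.

Two mathematical questions remain open. We do not know whether the regularity and sign conditions in Theorem 3.1 can be removed in general. Nor do we know the optimal dependence on $p$ for dense populations or unknown interactions.

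## Appendix: Proof of theorems

The constants $c,C>0$ may change from line to line. They never depend on $u$ or $\mathcal A$.

### A.1. Proof of Theorem 3.1

There are three steps. We first find a statistic that measures a local discrepancy between two models. We then show that this discrepancy controls $p-p'$ where two interaction discs barely overlap. Finally, we spread the conclusion across the region.

For models $\theta=(z,p,\Phi)$ and $\theta'=(z',p',\Phi')$ with ranges $R$ and $R'$, put

$$
q=p/p',\qquad a=z(1-q).
$$

For $u\in\mathcal A_4$, let $B_u=B(u,R')$, $D_u=B(u,3R_0)$ and $W_u=B(u,4R_0)$. Define

$$
\begin{aligned}
F_u(\eta)&=\int_{B_u}\Phi(\eta\cup\omega)\,a^\omega\,d\omega,\\
\Delta_u(\eta)&=q(u)z(u)F_u(\eta\cup u)-z'(u)\kappa'(u,\eta)F_u(\eta),\\
V_u(\theta,\theta')&=\int_{D_u}\Delta_u(\eta)^2\,d\eta .
\end{aligned} \tag{A.1}
$$

Write $F_u=\Phi\,G_u$, with $G_u=1$ where $\Phi=0$. Since $0\le\Phi(\eta\cup\omega)\le K^{\#\omega}\Phi(\eta)$,

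$$
|G_u|\le C,\qquad G_u\ge1-C\int_{B_u}a_-, \tag{A.2}
$$

where $a_-=\max(-a,0)$. For the second bound, the configurations $\omega$ on which $a\ge0$ contribute at least one. The others contribute at most $K(\int_{B_u}a_-)\exp(K\int_{B_u}|a|)$ in absolute value.

**Step 1.** Let $q_u$ equal $q$ on $B_u$ and one elsewhere. Put $p_u=p/q_u$, which equals $p'$ on $B_u$ and $p$ elsewhere. Let $g_u(\eta)$ depend only on $\eta\cap W_u$, and for $\eta\subset W_u$ set

$$
g_u(\eta)=I(\eta\subset D_u)\,\Delta_u(\eta)/(q_uz)^\eta .
$$

For $\mathcal C\subset\mathcal A_4$, define the statistic

$$
T_{\mathcal C}(\theta,\theta')=\sum_{u\in Y\cap\mathcal C}\frac{(\Gamma_{1/p_u}g_u)(Y\setminus u)}{p'(u)}
-\int_{\mathcal C}z'(u)\,\Gamma_{1/p_u}\{\kappa'(u,\cdot)g_u\}(Y)\,du. \tag{A.3}
$$

**Lemma A.1.** *Let $\chi_0=\exp(-16\pi R_0^2K\sup z)$. Conditionally on the population and records outside $\bigcup_{u\in\mathcal C}W_u$,*

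$$
E_{\theta'}T_{\mathcal C}(\theta,\theta')=0,\qquad
E_\theta T_{\mathcal C}(\theta,\theta')\ge\chi_0\int_{\mathcal C}V_u(\theta,\theta')\,du .
$$

*Proof.* Every function involved is bounded by $C^{1+\#(\eta\cap W_u)}$, so (2.3) gives integrability.

Under $\theta'$, average over reporting and apply (2.2). With $r=p'/p_u$, the mean is

$$
\int_{\mathcal C}z'(u)\,E\big[\kappa'(u,S)\,\Gamma_rg_u(S)-\Gamma_r\{\kappa'(u,\cdot)g_u\}(S)\big]\,du .
$$

Since $r=1$ on $B_u$, the operator $\Gamma_r$ commutes with multiplication by $\kappa'(u,\cdot)$. The mean is therefore zero.

Under $\theta$, the same calculation gives

$$
\int_{\mathcal C}E\big[q(u)z(u)\kappa(u,S)\,\Gamma_{q_u}g_u(S)-z'(u)\,\Gamma_{q_u}\{\kappa'(u,\cdot)g_u\}(S)\big]\,du .
$$

Since $q_u=1$ outside $B_u$, the bracket vanishes unless $S\cap W_u\subset D_u$. On that event an empty ring of width $R_0$ isolates $D_u$. So $S\cap W_u$ has density $\chi_uz^\eta\Phi(\eta)$ there, where $\chi_u\ge\chi_0$ is the conditional probability that $W_u$ is empty.

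By (2.1), for $\zeta=\emptyset$ or $\{u\}$,

$$
\int_{D_u}(\Gamma_{q_u}g)(\eta)\,z^\eta\,\Phi(\eta\cup\zeta)\,d\eta
=\int_{D_u}g(\eta)(q_uz)^\eta F_u(\eta\cup\zeta)\,d\eta .
$$

The expectation of the bracket is thus $\chi_u\int_{D_u}g_u(\eta)(q_uz)^\eta\Delta_u(\eta)\,d\eta=\chi_uV_u$. ∎

**Step 2.** Suppose that $\Phi$ and $\Phi'$ are regular. Suppose also that, within a disc of radius $3R_0$, they have the same admissible configurations up to a null set. Fix any unit vector $e$, rotating $E,E',\mathcal H,\mathcal H'$ accordingly.

The lens $L_h=B(0,R')\cap B(h,R)$ shrinks to the point $R'e$ as $h\to(R+R')e$. Restrict $h$ to $|h|\le R+R'$ and to a small neighborhood of $(R+R')e$, so that

$$
|h|>\max(R,R'),\qquad L_h\subset E',\qquad h-L_h\subset E .
$$

Call $\sigma=(h,\xi_1,\xi_2)$, with $\xi_1\in\mathcal H$ and $\xi_2\in\mathcal H'$, a *probe*. Probes carry the measure $d\sigma=dh\,d\xi_1\,d\xi_2$. Put $\xi_\sigma=(h-\xi_1)\cup\xi_2$ and

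$$
k_\sigma(w)=|\delta(h-w,\xi_1)\,\delta'(w,\xi_2)|\;\Phi(\xi_\sigma\cup w)\,I(w\in L_h).
$$

By (R3), either $\Phi>0$ almost everywhere or $\xi_\sigma=\emptyset$. Substituting $t=h-w$ and using (R2) therefore gives

$$
\iint I\{|h-(R+R')e|<r\}\,k_\sigma(w)\,dw\,d\sigma>0\qquad\text{for every }r>0. \tag{A.4}
$$

**Lemma A.2.** *There are functions $\mathcal E_\sigma(u)$ with $\int|\mathcal E_\sigma(u)|\,d\sigma\le CV_u^{1/2}$ such that, for almost every $\sigma$,*

$$
\begin{aligned}
&\Big|\int a(u+w)\,G_u\{u+(\xi_\sigma\cup w)\}\,k_\sigma(w)\,dw\Big|\\
&\qquad\le C|\mathcal E_\sigma(u)|+C|L_h|\int|a(u+w)|\,k_\sigma(w)\,dw .
\end{aligned} \tag{A.5}
$$

*Proof.* Write $v=u+h$, $\xi=u+\xi_\sigma$ and $L=u+L_h$. Define

$$
\hat\kappa(\omega)=\sum_{\eta\subset\omega}(-1)^{\#(\omega\setminus\eta)}\kappa(v,\xi\cup\eta).
$$

Let $\zeta=\emptyset$ or $\{u\}$. For $\eta\subset B_u$, finite range and Möbius inversion give

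$$
\kappa(v,\zeta\cup\xi\cup\eta)=\sum_{\omega\subset\eta\cap L}\hat\kappa(\omega).
$$

Inserting this into (A.1) and using (2.1),

$$
F_u(\zeta\cup\xi\cup v)=\int_La^\omega\hat\kappa(\omega)F_u(\zeta\cup\xi\cup\omega)\,d\omega. \tag{A.6}
$$

Now set

$$
\mathcal E_\sigma(u)=\Delta_u(\xi\cup v)-\int_La^\omega\hat\kappa(\omega)\Delta_u(\xi\cup\omega)\,d\omega .
$$

All these configurations lie in $D_u$, and $|\hat\kappa(\omega)|\le2^{\#\omega}K$. Hence (2.1) and the Cauchy–Schwarz inequality give

$$
\int|\mathcal E_\sigma(u)|\,d\sigma\le\int_{D_u}C^{1+\#\eta}|\Delta_u(\eta)|\,d\eta\le CV_u^{1/2}.
$$

Apply (A.6) to both terms of $\Delta_u(\xi\cup v)$, noting that $\kappa'(u,\xi\cup v)=\kappa'(u,\xi)$. The terms containing $q(u)z(u)$ cancel, leaving

$$
\mathcal E_\sigma(u)=z'(u)\int_La^\omega\hat\kappa(\omega)\{\kappa'(u,\xi\cup\omega)-\kappa'(u,\xi)\}F_u(\xi\cup\omega)\,d\omega. \tag{A.7}
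$$

The term $\omega=\emptyset$ is zero. The configuration $\xi_2$ misses $B(h,R)$, and $h-\xi_1$ misses $B(0,R')$. So for $\omega=\{u+w\}$ we have $\hat\kappa(\omega)=\delta(h-w,\xi_1)$, and the braces equal $\delta'(w,\xi_2)$. By the sign condition in (R1), the one-point part of the integral in (A.7) equals the integral on the left of (A.5), up to sign.

Suppose that $\#\omega=j\ge2$. We may assume that $\xi\cup\omega$ is admissible for $\Phi$, since otherwise $F_u$ vanishes. Outside a null set it is then admissible for $\Phi'$ too. For each $u+w\in\omega$, pair the subsets of $\omega$ with and without that point. By (R1) and (A.2),

$$
|\hat\kappa(\omega)|\le C2^{j}|\delta(h-w,\xi_1)|,\qquad
|F_u(\xi\cup\omega)|\le CK^{j-1}\Phi(\xi_\sigma\cup w).
$$

Adding the points of $\omega$ one at a time, (R1) bounds the braces in (A.7) by $C\sum_{u+w\in\omega}|\delta'(w,\xi_2)|$. The integrand is therefore at most

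$$
C^j\sum_{u+w\in\omega}|a(u+w)|\,k_\sigma(w).
$$

Integrating and summing over $j\ge2$ gives the last term of (A.5). ∎

**Step 3.** Suppose that the records have the same distribution under the two models. By Lemma A.1, $V_u=0$ for almost every $u\in\mathcal A_4$, with either ordering of the models.

If $\Phi\equiv1$, then $F_u$ is a positive constant. So $\Delta_u=0$ makes $\kappa'(u,\cdot)$ constant almost everywhere. This contradicts (R2), unless $\Phi'$ is also Poisson.

We may now assume that both interactions are regular. The density of $Y\cap D_u$ is positive exactly on the admissible configurations, up to a null set. Indeed, subsets of admissible configurations are admissible, and the density is at least $\chi_0(pz)^\eta\Phi(\eta)$. Hence Step 2 applies.

Order the models so that $p\le p'$, and thus $a\ge0$, on $B(u_0,R_0)$. Let $O$ be the open set of $u\in\mathcal A_4$ at which the lower bound in (A.2) exceeds $1/2$.

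By (A.4) and Lemma A.2, there is a sequence of probes with $h\to(R+R')e$ for which $\int k_\sigma>0$, inequality (A.5) holds, and $\mathcal E_\sigma(u)=0$ for almost every $u$. Put $\bar k_\sigma=k_\sigma/\int k_\sigma$. For almost every $u\in O$, (A.5) gives

$$
\tfrac12|a(u+R'e)|\le C\int|a(u+w)-a(u+R'e)|\,\bar k_\sigma(w)\,dw+C|L_h| .
$$

Integrate over $O$. The right side tends to zero along the sequence, because translation is continuous in $L^1$. Thus $a=0$ almost everywhere on $O+R'e$. Using a countable dense set of directions, we find that $a=0$ almost everywhere in a neighborhood of the circle $\partial B_u$, for every $u\in O$.

The set $\{u\in\mathcal A_4:\int_{B_u}a_-=0\}$ is relatively closed, contains $u_0$, and lies in $O$. By the previous paragraph it is also open. It therefore equals $\mathcal A_4$, and so does $O$. Hence $a=0$, that is $p=p'$, almost everywhere on $\mathcal A_5$. Applying $\Gamma_{1/p}$ shows that the populations have the same distribution there.

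For almost every $u\in\mathcal A_6$ we now have $F_u=\Phi$, and $\Delta_u=0$ becomes

$$
\{z(u)\kappa(u,\eta)-z'(u)\kappa'(u,\eta)\}\,\Phi(\eta)=0 .
$$

The atom $\eta=\emptyset$ gives $z(u)=z'(u)$. Then $\kappa=\kappa'$ on almost every admissible configuration, at all locations by translation invariance. Induction on the number of points gives $\Phi=\Phi'$ almost everywhere. ∎

### A.2. Proof of Theorem 3.2

Take $\chi_0$ as in Lemma A.1, with the supremum also over $\Theta$. Write $T=T_{\mathcal A_4}$ and $V=\int_{\mathcal A_4}V_u\,du$. Define the antisymmetric criterion

$$
U(\theta,\theta')=T(\theta,\theta')-T(\theta',\theta)-\tfrac12\chi_0\{V(\theta,\theta')-V(\theta',\theta)\}, \tag{A.8}
$$

and let

$$
\hat\theta\in\mathop{\rm argmin}_{\theta'\in\Theta}\ \max_{\theta\in\Theta}U(\theta,\theta'). \tag{A.9}
$$

A measurable choice exists, because $U$ is continuous and $\Theta$ is compact.

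We first show that

$$
V(\theta,\theta')+V(\theta',\theta)\ge c|\mathcal A|\,\|\theta-\theta'\|^2. \tag{A.10}
$$

Apply (ii) in the direction $\alpha'-\alpha$, exchanging the models if necessary. For $u$ in a set of area at least $\nu|\mathcal A|/2$, we then have $a\ge c\|\alpha-\alpha'\|$ throughout $B_u$. For these $u$, (A.2) gives $G_u\ge1$.

Restrict $h$ to a fixed neighborhood on which $C|L_h|\le1/2$ in (A.5). Then

$$
|\mathcal E_\sigma(u)|\ge c\|\alpha-\alpha'\|\int k_\sigma .
$$

Integrate over these probes. The integral in (A.4) is positive and continuous in $(\gamma,\gamma')$, so it is bounded below. Lemma A.2 gives $V_u\ge c\|\alpha-\alpha'\|^2$. This proves (A.10) with $\|\alpha-\alpha'\|$ in place of $\|\theta-\theta'\|$.

Next, for every $u\in\mathcal A_4$, definition (A.1) gives

$$
\big|\Delta_u(\eta)-\{z(u)\kappa_\gamma(u,\eta)-z'(u)\kappa_{\gamma'}(u,\eta)\}\Phi_\gamma(\eta)\big|
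\le C^{1+\#\eta}\|\alpha-\alpha'\| .
$$

Put $r_u=V_u^{1/2}+\|\alpha-\alpha'\|$. The atom at $\emptyset$ shows that $|z(u)-z'(u)|\le Cr_u$. It follows that $(\kappa_\gamma-\kappa_{\gamma'})(u,\cdot)\Phi_\gamma$ has $L^2$ norm at most $Cr_u$.

By (i), the increments of $\tau$ are already linearly independent on configurations of some bounded size. There $\tau$ is bounded, so the mean value theorem bounds the same norm below by $c\|\gamma-\gamma'\|$. Hence

$$
|(\beta-\beta')^Tx(u)|^2+\|\gamma-\gamma'\|^2\le Cr_u^2 .
$$

Integrating over $u$, and using (ii) and the bound already proved for $\alpha$, gives (A.10).

To control fluctuations, cut $\mathcal A_4$ into cells $\mathcal C_j$ using a square grid of side $R$. There are at most $|\mathcal A|/R^2$ cells. Put $W^j=\bigcup_{u\in\mathcal C_j}W_u$.

**Lemma A.3.** *There are $\sigma$-fields $\mathcal F_j$, each generated by the population and records in a set disjoint from $W^j$, with the following property. Let $Z_j(\vartheta)$ be a function of $Y\cap W^j$ that is smooth in a parameter $\vartheta$ ranging over a box. Suppose that $Z_j$ and its derivatives of each fixed order are bounded by $C^{1+\#(Y\cap W^j)}$. Then*

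$$
E\Big\|\sum_j\{Z_j-E(Z_j\mid\mathcal F_j)\}\Big\|_{C^1}^2\le C|\mathcal A| .
$$

*Proof.* Color the grid with 100 colors, with period $10R$ in each direction. The sets $W^j$ of any one color are disjoint. Order the cells of each color, and let $\mathcal F_j$ be generated by the population and records in the earlier sets $W^i$ of that color.

Within a color, the summands are martingale differences in the Sobolev space $H^m$ of the box. They are orthogonal, and their second moments are bounded by (2.3). Choose $m$ so large that $H^m$ embeds in $C^1$, and sum over the colors. ∎

Let $\theta_0$ be the true parameter. Split $U(\theta_0,\cdot)$ into its contributions $Z_j$ from the cells. These satisfy the conditions of Lemma A.3, by (A.1), (A.3) and the bound on $\tau$. By Lemma A.1,

$$
\sum_jE\{Z_j(\theta)\mid\mathcal F_j\}\ge\tfrac12\chi_0\{V(\theta_0,\theta)+V(\theta,\theta_0)\}.
$$

Each $Z_j$ vanishes at $\theta_0$. So (A.10) and Lemma A.3 give a random variable $M$ with $EM^2\le C|\mathcal A|$ and

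$$
U(\theta_0,\theta)\ge c|\mathcal A|\,\|\theta-\theta_0\|^2-M\|\theta-\theta_0\|\qquad\text{for all }\theta\in\Theta .
$$

Antisymmetry now gives $\max_\theta U(\theta,\theta_0)\le M^2/(4c|\mathcal A|)$. By (A.9), $U(\theta_0,\hat\theta)$ has the same upper bound. Comparing it with the last display yields $\|\hat\theta-\theta_0\|\le2M/(c|\mathcal A|)$, which proves the theorem. ∎

### A.3. Proof of Theorem 3.3

Put $s_0=1-1/p$. Split $P_j$ and $Q_j$ into cells, and replace each contribution by its conditional mean as in Lemma A.3. Call the results $\bar P_j$ and $\bar Q_j$, and define $\bar D$ from them in the same way as $\hat D$. These conditional means are bounded by (2.3), so

$$
\sup_s|\hat D(s)-\bar D(s)|=O_p(|\mathcal A|^{-1/2}). \tag{A.11}
$$

At $s=s_0$, equation (2.4) restricts every mean to the event that $B(u,R)$ contains no other individual. There $\kappa=1$, so (2.2) gives $\bar P_j=pz\bar Q_j$ for all $t$ and $\mu$. Thus $\bar D(s_0)=0$.

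Now take $t=s_0$ and any $s$. Put

$$
a=z(1-p+ps)=zp(s-s_0),\qquad F(\eta)=\int_{B(0,R)}\Phi(\eta\cup\omega)\,a^{\#\omega}\,d\omega .
$$

After averaging over reporting, $m_0$ requires the ring $R<|v-u|\le3R$ to be empty. The weight $m_1$ requires that ring to contain exactly one individual, within distance $2R$ of $u$. In both cases an empty ring of width $R$ isolates the configuration.

Write $\mathcal R=\{v:R<|v|\le2R\}$. Arguing as in Lemma A.1,

$$
\begin{aligned}
\bar Q_0&=\bar\chi F(\emptyset),&\bar Q_1&=\bar\chi\,pz\int_{\mathcal R}e^{\mu|v|}F(\{v\})\,dv,\\
\bar P_0&=\bar\chi\,pzF(\{0\}),&\bar P_1&=\bar\chi\,(pz)^2\int_{\mathcal R}e^{\mu|v|}F(\{0,v\})\,dv .
\end{aligned}
$$

Here $\bar\chi\ge\chi_0$ is the average conditional probability that $B(u,3R)$ is empty. Therefore

$$
\bar D(s)\ge c\max_\mu\Big|\int_{\mathcal R}e^{\mu|v|}\,\Xi_a(v)\,dv\Big|, \tag{A.12}
$$

where

$$
\Xi_a(v)=F(\{0,v\})F(\emptyset)-F(\{0\})F(\{v\}).
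$$

For $|v|>R$ we have $\Phi(\{0,v,w\})=\{1+f(w)\}\{1+f(w-v)\}$. Expanding in $a$ gives

$$
\Xi_a(v)=a\,(f*f)(v)+O(a^2).
$$

Under either (a) or (b), $f*f$ is nonzero on a subset of $\mathcal R$ with positive area. We claim that the same is true of $\Xi_a$, for every $a>0$.

*Case (a).* Let $\omega$ have density proportional to $a^{\#\omega}\Phi(\omega)$ on $B(0,R)$. Then

$$
\Xi_a(v)=F(\emptyset)^2\,{\rm Cov}\{\kappa(0,\omega),\kappa(v,\omega)\}.
$$

We use two results of Georgii and Küneth (1997). A finite point process whose conditional intensity increases with the configuration is positively associated. Also, if two conditional intensities satisfy $\lambda_1(u,\eta)\le\lambda_2(u,\eta')$ whenever $\eta\subset\eta'$, then the processes are stochastically ordered.

Take $v$ with $(f*f)(v)>0$. There is $c>0$ such that $f(w)f(w-v)\ge c$ on sets $L$ of arbitrarily small positive area. Decompose the covariance by conditioning on $\omega\setminus L$.

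Every conditional covariance is nonnegative. The two conditional means are increasing in $\omega$, so their covariance is nonnegative too. The event $\omega\setminus L=\emptyset$ has positive probability, and on it the conditional covariance is

$$
a\int_Lf(w)f(w-v)\,dw+O(|L|^2).
$$

This is positive for small $L$, so $\Xi_a(v)>0$.

*Case (b).* Put $b=F(\{0\})/F(\emptyset)$ and $\Psi(\eta)=F(\eta\cup0)-bF(\eta)$. Then $\Psi(\emptyset)=0$ and $\Xi_a(v)=F(\emptyset)\Psi(\{v\})$. We can write

$$
\Psi(\{w\})=\Psi_c(w)+\int_{B(0,R)}\delta(w,\omega)\,\Phi(\omega\cup w)\,a^{\#\omega}\,d\omega,
$$

where

$$
\Psi_c(w)=\int_{B(0,R)}\{\kappa(0,\omega)-b\}\,\Phi(\omega\cup w)\,a^{\#\omega}\,d\omega .
$$

The function $\Psi_c$ is continuous. To see this, translate $\omega$ by $w$, and use the invariance of $\Phi$ and the continuity of translation in $L^1$.

Suppose that $\Xi_a=0$ almost everywhere on $\mathcal R$. Since $\delta(w,\cdot)=0$ there, $\Psi_c$ vanishes on $\mathcal R$, and hence on the circle $|w|=R$. By (b), $\Psi(\{w\})$ then has one sign and is bounded away from zero just inside that circle.

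Let $L=B(0,R)\cap B(v,R)$. Equation (A.6), with $\xi=\emptyset$, gives

$$
\Psi(\{v\})=a\int_Lf(w-v)\,\Psi(\{w\})\,dw+O(|L|^2).
$$

For all $|v|$ slightly below $2R$, the first term has modulus at least $c|L|$. This is a contradiction, and the claim follows.

The function $\Xi_a/a$ extends continuously to $a=0$. It is radial, and it is nonzero in $L^1(\mathcal R)$ for every $a\ge0$. By uniqueness of Laplace transforms, the maximum in (A.12), divided by $|a|$, is therefore positive on $[0,z(1-p)]$. It is also continuous in $a$. Hence there is $s_1<s_0$ such that

$$
\bar D(s)\ge c|s-s_0|\qquad\text{for }s\in\mathcal I\cap[s_1,0]. \tag{A.13}
$$

By (A.11), (A.13) and $\bar D(s_0)=0$, we have $s_0\le\tilde s\le s_0+C|\mathcal A|^{-1/3}$ with probability tending to one. The interval defining $\hat s$ then contains $s_0$ and lies in $[s_1,0]$. Since $\hat D(\hat s)\le\hat D(s_0)$, we obtain $\hat s-s_0=O_p(|\mathcal A|^{-1/2})$. The same bound follows for $\hat p-p$.

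Finally, given $S$, the count $\#Y$ is binomial with $\#(S\cap\mathcal A)=O_p(|\mathcal A|)$ trials and success probability $p$. This gives the bound for population size. ∎

### A.4. Proof of Theorem 4.1

We use standard facts about repulsive pair interactions [Penrose (1967); Ruelle (1969), Chapter 4; Jansen (2019)]. Take $z_0\le1/(4{\rm e}\pi R^2)$. For every measurable habitat effect $0\le s\le z_0$ there is a unique Gibbs process on the plane. Its intensity is $s(u)m(u;s)$, where

$$
m(u;s)=\int\varphi(\omega\cup u)\,s^\omega\,d\omega .
$$

The Ursell function $\varphi$ satisfies $\varphi(\{u\})=1$ and $\varphi(\{u,w\})=f(w-u)$. For $\#\omega=k$, it vanishes unless $\omega\subset B(u,kR)$, and

$$
\int_{\#\omega=k}|\varphi(\omega\cup u)|\,d\omega\le({\rm e}\pi R^2)^k .
$$

In particular $2/3\le m\le4/3$. The truncated correlation functions of each order are uniformly integrable in all but one argument. For constant $z$, write $\rho(z)=zm(z)$. By decreasing $z_0$ we may assume that $1/2\le\rho'\le2$.

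*Upper bound.* The reduced Palm process at the origin has habitat effect $z\phi$. So for $|t|>R$ the pair correlation is $m(t;z\phi)/m(z)$, both for $S$ and for $Y$. Let $\psi(z)$ be its integral over $\mathcal R$. This function is analytic near zero, with

$$
\psi'(0)=\int_{\mathcal R}f*f>0 .
$$

Thus $\psi'\ge c$ on $[0,z_0]$ when $z_0$ is small.

Let $n_1$ count the records in $\mathcal A_2$. Let $n_2$ count the ordered pairs of records $(u,v)$ with $u\in\mathcal A_2$ and $v-u\in\mathcal R$. Then

$$
En_1=p\rho|\mathcal A_2|,\qquad En_2=(p\rho)^2\psi(z)|\mathcal A_2| .
$$

Thinning multiplies the $k$th correlation function by $p^k$. Integrability of the truncated correlations up to order four therefore gives

$$
{\rm Var}\,n_1\le C\varepsilon|\mathcal A|,\qquad{\rm Var}\,n_2\le C\varepsilon^2|\mathcal A| .
$$

Estimate $\psi(z)$ by $|\mathcal A_2|n_2/n_1^2$, truncated to $\psi([z_0/2,z_0])$, with any value in that interval if $n_1=0$. The error is at most a constant times the sum of the relative errors of $n_1$ and $n_2$. It is also bounded. Applying $\rho\circ\psi^{-1}$ gives the upper bound.

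*Lower bound.* Take $z=3z_0/4$ and $p=3\varepsilon/4$. For $z'$ close to $z$, define $p'$ by $p'\rho(z')=p\rho(z)$. Then $|p-p'|\le C\varepsilon|z-z'|$, and $(z',p')$ lies in the parameter set.

Reveal the records from left to right. Let $\mathcal A^u$ be the part of $\mathcal A$ to the left of $u$, and put

$$
\ell(w)=\prod_{y\in Y\cap\mathcal A^u}\phi(w-y).
$$

Given $Y\cap\mathcal A^u$, the remaining individuals form the Gibbs process with habitat effect $s=z(1-pI_{\mathcal A^u})\ell$. The intensity of a record at $u$, given the earlier records, is therefore

$$
\lambda(u)=p\rho(z)\,\ell(u)\,H(z,p),\qquad H(z,p)=\frac{m(u;s)}{m(z)}\in[1/2,2].
$$

Moreover,

$$
H-1=\frac1{m(z)}\int z^{\#\omega}\varphi(\omega\cup u)\,\{(1-pI_{\mathcal A^u})^\omega\ell^\omega-1\}\,d\omega .
$$

Let $d$ be the distance from $u$ to the nearest record. For $\#\omega=k$ in the support of $\varphi$, the braces have modulus at most $k\varepsilon+I\{d\le(k+1)R\}$. Their derivative in $p$ has modulus at most $k$. Summing the series gives

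$$
|\partial_zH|\le C(\varepsilon+2^{-d/R}),\qquad|\partial_pH|\le C,
$$

and hence

$$
|H(z,p)-H(z',p')|\le C|z-z'|(\varepsilon+2^{-d/R}).
$$

Also $E\,4^{-d/R}\le E\sum_{y\in Y}4^{-|y-u|/R}\le C\varepsilon$.

The density of the records is $\prod_{y\in Y}\lambda(y)\exp(-\int_{\mathcal A}\lambda)$ [Daley and Vere-Jones (2003), Section 7.3]. The Kullback–Leibler divergence between the two models is thus

$$
E\int_{\mathcal A}\Big(\lambda\log\frac{\lambda}{\lambda'}-\lambda+\lambda'\Big)
\le E\int_{\mathcal A}\frac{(\lambda-\lambda')^2}{\lambda'}
\le C\varepsilon^2|\mathcal A|(z-z')^2,
$$

where the integrands are zero when $\ell(u)=0$.

Choose $|z-z'|=c\min\{1,(\varepsilon^2|\mathcal A|)^{-1/2}\}$ with $c$ small. By Pinsker's inequality, the total variation distance between the models is at most $1/2$. Le Cam's two-point bound then gives a minimax risk of at least $c\{\rho(z)-\rho(z')\}^2$, as required. ∎
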